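\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\ct}{\setminus}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{AC}{Adversary condition}
\newtheorem*{HC}{Homology condition}
\newtheorem*{SC}{Square condition}

\begin{document}

\title{When the Homology Condition for Feedback Stabilizability Implies the Adversary Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kvalheim proved that the homology condition for stabilizability of a compact set implies the adversary condition if the control space is a vector bundle, the state space is orientable, and the set has nonzero \v{C}ech-Euler characteristic. All three hypotheses are weakened here, and converses are proved in state dimension $n\geq 2$.
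For vector bundles, with the homology condition tested on open neighborhoods, the implication holds for all control systems exactly when some component of the set has nonzero characteristic and an orientable deleted neighborhood. Twisted coefficients remove the orientability requirement.
For a fiber $Y$ of finite homotopy type and $1\leq k\leq n$, the implication holds for all $Y$-bundles over orientable state spaces, and all sets of dimension at most $k$ and nonzero characteristic, exactly when $\tilde H^q(Y;\Q)=0$ for $n-1-k\leq q\leq n-2$ and no nonzero class in $H^{n-1}(Y;\Q)$ has square zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let
\begin{equation}\label{eq:system}
\dot x=f(x,u)
\end{equation}
be a control system on a smooth $n$-manifold $X$, and let $A\subset X$ be compact. Two classical tests can show that no continuous feedback makes $A$ asymptotically stable for \eqref{eq:system}.

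Both were first formulated for a point in $\R^n$. \concept{Brockett's condition} asks that $f$ attain every sufficiently small vector \cite{brockett83}. \concept{Coron's condition} asks that $f$, restricted to the complement of its zeros, induce a surjection onto $H_{n-1}(\R^n\ct\{0\})$. Coron showed that the second condition implies the first \cite{coron90}, and Mansouri adapted the second to submanifolds \cite{mansouri07,mansouri10}. For compact subsets of manifolds, the corresponding tests are the \concept{adversary condition} of Kvalheim and Koditschek \cite{kk22} and the \concept{homology condition} of Kvalheim \cite{kvalheim23}.

Kvalheim then proved that the homology condition implies the adversary condition under three hypotheses: the space of states and controls is a vector bundle over $X$, the manifold $X$ is orientable, and $\chi(A)\neq0$ \cite[Thm~4]{kvalheim-rel}. He also showed that the implication fails for a circle bundle over the plane \cite[Ex.~4]{kvalheim-rel}.

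The closest later work is by Jongeneel, Scolamiero, and Johansson \cite{jsj26}. They explain the circle bundle example by allowing feedback to be discontinuous on $A$. Working with orientable $X$, they introduce ``spherical'' adversary conditions, which concern the directions rather than the sizes of velocities, and derive these from the homology condition. Related recent papers refine Coron's condition using \v{C}ech cohomology \cite{cj26} and give Brockett-type obstructions for barrier functions \cite{da26}.

The present paper keeps the original adversary condition and asks for which sets and control spaces it follows from the homology condition. The main implication is Theorem~\ref{th:main}. It replaces the vector bundle by any control space satisfying a condition on cohomology classes with vanishing cup square. It needs only one component of $A$ with nonzero characteristic and an orientable deleted neighborhood. It needs no orientability if the homology condition is taken with twisted coefficients, a version that is still necessary for stabilizability. Its conclusion is also stronger, since adversaries may depend on the control.

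Three converses are then proved for $n\geq2$.
\begin{itemize}
\item The hypotheses on $A$ are necessary if the implication is to hold for every control system on a given vector bundle (Theorem~\ref{th:sets}). Here the homology condition is tested on open neighborhoods, as in \cite{kvalheim23}. In particular, orientability can be dropped on surfaces, but not on $3$-manifolds.
\item For $1\leq k\leq n$, Theorem~\ref{th:fibers} classifies the fibers of finite homotopy type that can replace vector spaces in Kvalheim's theorem for all $A$ with $\dim A\leq k$. Every manifold of dimension at most $n-k-2$ qualifies. The answer is not determined by the homology groups of the fiber: if $n=3$, then $\mathbb{CP}^2\#\mathbb{CP}^2$ qualifies and $\mathbb{CP}^2\#\overline{\mathbb{CP}^2}$ does not.
\item With rational coefficients, the cup square condition is necessary for each individual bundle having a section and a fiber of finite homotopy type, for instance when $X$ is parallelizable and $A$ is connected with $\chi(A)\neq0$ and $\dim A\leq n-2$ (Theorem~\ref{th:individual}).
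\end{itemize}

Background is collected in \S\ref{sec:prelim}. The hypothesis on the control space is introduced in \S\ref{sec:spaces}, and the two tests are recalled in \S\ref{sec:conditions}. The implication is proved in \S\ref{sec:main} and its converses in \S\ref{sec:sets} and \S\ref{sec:fibers}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a smooth Riemannian manifold without boundary of dimension $n\geq2$ (see Remark~\ref{rem:recover} for $n=1$). All maps, sections, and vector fields are continuous. The bundle of nonzero tangent vectors is denoted by $p\colon E\to X$. If $P$ is a space over $X$ and $Z\subset X$, then $P_Z$ is the part of $P$ over $Z$, and $T_ZX:=(TX)_Z$. A map between spaces over $X$ is \concept{fiber-preserving} if it commutes with their projections. A space has \concept{finite homotopy type} if it is homotopy equivalent to a finite CW complex.

As in \cite{kvalheim-rel}, $A\subset X$ is always a compact invariant set that is asymptotically stable for some vector field $G$ with unique maximal trajectories. On its basin of attraction $B$ there is a smooth function $V\colon B\to[0,\infty)$ with compact sublevel sets, $V^{-1}(0)=A$, and $dV\cdot G<0$ on $B\ct A$ \cite{wilson69,fp19}. Fix such $G$ and $V$, and put $S_c:=V^{-1}([0,c])$ for $c>0$.

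A \concept{block} is a connected component $S$ of some $S_c$. It is a compact $n$-manifold, and $G$ points inward along its possibly empty boundary. Since $V\colon B\ct A\to(0,\infty)$ is a proper submersion,
\begin{equation}\label{eq:collar}
S\ct A\approx\partial S\times(0,c],
\end{equation}
with $V$ as second coordinate. Thus $S$ deformation retracts onto $S\cap S_{c'}$ for $0<c'<c$. The intersection $A_0=S\cap A$ of these nested continua is a component of $A$, and $S$ is called a block \concept{around} $A_0$. In particular, $A$ has finitely many components.

Continuity of \v{C}ech (sheaf) cohomology \cite[\S II.10]{bredon} gives $H^j(S;\mathcal L)\cong\check H^j(A_0;\mathcal L)$ for every local system $\mathcal L$ on $S$. Hence
\begin{equation}\label{eq:dim}
\chi(S)=\chi(A_0),\qquad H^j(S;\mathcal L)=0\quad\text{for } j>\dim A.
\end{equation}
Here $\dim$ is covering dimension, and the \concept{\v{C}ech-Euler characteristic} $\chi$ is the alternating sum of the \v{C}ech Betti numbers. Note that $\chi(A)$ is the sum of the characteristics of the components of $A$.

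A component $A_0$ has \concept{orientable link} if $W\ct A_0$ is orientable for some open $W\supset A_0$. By \eqref{eq:collar}, this means that the blocks around $A_0$ have orientable or empty boundary. It is automatic if $X$ is orientable, and also if $n=2$.

Let $\Or_\Z$ be the orientation local system of $X$, and let $\Or:=\Or_\Z\otimes\Q$. The same symbols denote their pullbacks to spaces over $X$. Fiber-preserving maps induce homomorphisms of (co)homology with these coefficients, invariant under fiber-preserving homotopies. The symmetric pairing $\Or\otimes\Or\cong\Q$ gives evaluation pairings $\langle\cdot,\cdot\rangle$ and cup products with values in $\Q$.

A block has a fundamental class $[S]\in H_n(S,\partial S;\Or)$, whose boundary $[\partial S]\in H_{n-1}(\partial S;\Or)$ becomes zero in $S$. If $\partial S\neq\varnothing$, then $H^j(S;\mathcal L)=0$ for all $j\geq n$ and all $\mathcal L$. In terms of the Thom class $\tau\in H^n(T_SX,E_S;\Or)$, the Poincar\'e-Hopf theorem reads
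\begin{equation}\label{eq:PH}
\langle G^*\tau,[S]\rangle=\pm\chi(S).
\end{equation}
Homology classes and their images under inclusions are given the same name.

\section{Control Spaces and the Square Condition}\label{sec:spaces}

The framework is that of \cite{kvalheim-rel}. A \concept{control space} is any map of topological spaces $\pi\colon U\to X$, and a \concept{control system} on it is a fiber-preserving map $f\colon U\to TX$. The set $A$ is \concept{stabilizable} if, for some section $u$ of $\pi$, the vector field $f\circ u$ has unique maximal trajectories and has $A$ as an asymptotically stable invariant set.

The following hypothesis on $\pi$, at a component $A_0$ of $A$, takes the place of a vector bundle structure. It does not involve $f$.

\begin{SC}
There are arbitrarily small blocks $S$ around $A_0$ such that:
\begin{enumerate}
\item[(S1)] $\pi^*\colon H^n(S;\Or)\to H^n(U_S;\Or)$ is injective;
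\item[(S2)] for every $b\in H^{n-1}(U_S;\Or)$ with $b^2=0$ in $H^{2n-2}(U_S;\Q)$, there is $a\in H^{n-1}(S;\Or)$ such that $b-\pi^*a$ restricts to zero on $U_{S\ct A}$.
\end{enumerate}
\end{SC}

Requirement (S1) is vacuous unless $\partial S=\varnothing$, that is, unless $A_0$ is a whole component of $X$.

\begin{example}\label{ex:convex}
The square condition holds if $\pi\colon U_S\to S$ is a homotopy equivalence for small blocks $S$. This covers vector bundles. It also covers every subset of a vector bundle that has convex fibers and contains the image of a section. Such state-dependent input constraints need not be locally trivial.
\end{example}

For fiber bundles there is a criterion involving only the fiber. Given $0\leq k\leq n$, call a nonempty space $Y$ \concept{$(n,k)$-admissible} if
\begin{enumerate}
\item[(Y1)] $\tilde H^q(Y;\Q)=0$ for $n-1-k\leq q\leq n-2$, and
\item[(Y2)] $y^2\neq0$ for every nonzero $y\in H^{n-1}(Y;\Q)$.
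\end{enumerate}
For even $n$, graded commutativity makes (Y2) equivalent to $H^{n-1}(Y;\Q)=0$.

\begin{example}
Rationally acyclic spaces, such as $\mathbb{RP}^2$, are always admissible. So is every manifold of dimension at most $n-k-2$. The sphere $\sph^m$ is admissible exactly when $m\notin[n-1-k,n-1]$, and $SO(3)$ behaves like $\sph^3$. A simply connected closed $4$-manifold is $(3,k)$-admissible exactly when its intersection form has no nonzero rational isotropic vector.
\end{example}

\begin{lemma}\label{lem:admissible}
If $\pi$ is a fiber bundle with $(n,k)$-admissible fiber $Y$ and $\dim A\leq k$, then the square condition holds at every component $A_0$ with $\chi(A_0)\neq0$.
\end{lemma}

\begin{proof}
Let $S$ be any block around $A_0$, and consider the Serre spectral sequence
\[
\mathsf E_2^{i,q}=H^i\big(S;\mathcal H^q(Y;\Q)\otimes\Or\big)\Longrightarrow H^{i+q}(U_S;\Or).
\]
Let $b\in H^{n-1}(U_S;\Or)$ have square zero. Its restriction to a fiber vanishes by (Y2), so its image in $\mathsf E_\infty^{0,n-1}$ is zero. For $1\leq i\leq n-2$ the group $\mathsf E_2^{i,n-1-i}$ vanishes, by (Y1) if $i\leq k$ and by \eqref{eq:dim} if $i>k$. Thus $b$ comes from $\mathsf E_2^{n-1,0}$. If $k\leq n-2$, this group is zero by \eqref{eq:dim}, so $b=0$. If $k\geq n-1$, then $Y$ is path-connected by (Y1), so $b\in\pi^*H^{n-1}(S;\Or)$. This proves (S2).

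For (S1), assume $\partial S=\varnothing$. Then $A_0=S$, so $k=n$, and $n$ is even because $\chi(S)\neq0$. Hence $\tilde H^q(Y;\Q)=0$ for all $q\leq n-1$. No nonzero differential can then reach $\mathsf E_2^{n,0}=H^n(S;\Or)$, which proves (S1).
\end{proof}

\section{The Adversary and Homology Conditions}\label{sec:conditions}

Let $f\colon U\to TX$ be a control system. For $Z\subset X$, write $\Sigma_Z:=\{u\in U_Z: f(u)\neq0\}$.

\begin{AC}
Each neighborhood $N_A$ of $A$ admits a neighborhood $N_0\subset TX$ of the zero section such that the image of every vector field $F\colon N_A\to N_0$ meets the image of $f$.
\end{AC}

This is necessary for stabilizability when $\chi(A)\neq0$ \cite[Thm~3.2]{kk22}. The second condition depends on a choice of coefficients $\Lambda\in\{\Z,\Q,\Or\}$.

\begin{HC}
Every sufficiently small open neighborhood $N$ of $A$ satisfies
\begin{equation}\label{eq:HC}
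G_*H_\bullet(N\ct A;\Lambda)\subset f_*H_\bullet(\Sigma_{N\ct A};\Lambda)\quad\text{in } H_\bullet(E_{N\ct A};\Lambda).
\end{equation}
\end{HC}

The three versions are called \concept{integral}, \concept{rational}, and \concept{twisted}. The integral version is that of \cite[Thm~2]{kvalheim23}. It implies the rational version by tensoring with $\Q$.

All three are necessary for stabilizability and independent of $G$. Indeed, the homotopy theorem \cite[Thm~1]{kvalheim23} states that two vector fields with unique maximal trajectories, both having $A$ as an asymptotically stable invariant set, are homotopic through nowhere-zero vector fields on $W\ct A$ for some open $W\supset A$. Such a homotopy is fiber-preserving. So a stabilizing feedback $u$ gives $G_*=f_*u_*$ on $H_\bullet(N\ct A;\Lambda)$ whenever $N\subset W$.

\begin{remark}\label{rem:nonopen}
In \cite{kvalheim-rel}, \eqref{eq:HC} is required for non-open neighborhoods too. That is a formally stronger assumption, so every implication from the homology condition proved below also holds under that definition. The counterexamples of \S\ref{sec:fibers} satisfy \eqref{eq:HC} for all small neighborhoods, so Theorems~\ref{th:fibers} and~\ref{th:individual} hold under either definition. For the counterexamples of \S\ref{sec:sets} with $\Lambda=\Z$ and non-open $N$, \eqref{eq:HC} is proved in degrees at most $n-1$. A wild set $N\ct A$ can have singular homology in higher degrees \cite{bm62}, and no claim is made about those classes.
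\end{remark}

\section{The Implication Between the Conditions}\label{sec:main}

The next example shows why orientability must enter the statement for integer coefficients.

\begin{example}\label{ex:RP2}
Let $X=\mathbb{RP}^2\times\R$ with second coordinate $t$, let $A=\{t=0\}$, and let $G=-t\partial_t$. Then $\chi(A)=1$. On any vector bundle over $X$, the system $f=\partial_t\circ\pi$ violates the adversary condition, since it never vanishes. Nevertheless, it satisfies the integral homology condition. The reason is that the level sets of $t$ are nonorientable, so $\partial_t$ and $G$ induce the same maps on integral homology. See Lemma~\ref{lem:nonorientable} and the proof of Theorem~\ref{th:sets}.
\end{example}

The class in the following lemma is a cohomological form of Chern's transgression of the Euler class \cite{chern45}; see also \cite{sha99}. The feature exploited here is that its square can be taken to vanish.

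\begin{lemma}\label{lem:beta}
If $S$ is a block with $\partial S\neq\varnothing$, there is $\beta\in H^{n-1}(E_S;\Or)$ such that
\[
\beta^2=0\qquad\text{and}\qquad\langle\beta,G_*[\partial S]\rangle=\pm\chi(S).
\]
\end{lemma}

\begin{proof}
Let $\partial^*$ be the connecting homomorphism of the pair $(T_SX,E_S)$. Since $H^n(T_SX;\Or)\cong H^n(S;\Or)=0$, there is $\beta$ with $\partial^*\beta=\tau$. Any such $\beta$ satisfies the second equation by \eqref{eq:PH}. If $n$ is even, then $\beta$ has odd degree, so $\beta^2=0$.

If $n$ is odd, the fiber-preserving involution $\iota(v)=-v$ satisfies $\iota^*\tau=-\tau$. Replacing $\beta$ by $\frac12(\beta-\iota^*\beta)$ preserves $\partial^*\beta=\tau$ and achieves $\iota^*\beta=-\beta$. Then $\beta^2$ and $\partial^*(\beta^2)$ are fixed by $\iota^*$. By the Thom isomorphism, every class in $H^{2n-1}(T_SX,E_S;\Q)$ is the product of $\tau$ with a class pulled back from $S$, so $\iota^*$ acts on this group by $-1$. Therefore $\partial^*(\beta^2)=0$, and $\beta^2$ comes from $H^{2n-2}(S;\Q)$. That group vanishes because $2n-2\geq n$.
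\end{proof}

\begin{theorem}\label{th:main}
Let $A_0$ be a component of $A$ with $\chi(A_0)\neq0$ at which $\pi$ satisfies the square condition. Assume that either
\begin{enumerate}
\item[(a)] $A_0$ has orientable link and $f$ satisfies the integral or rational homology condition, or
\item[(b)] $f$ satisfies the twisted homology condition.
\end{enumerate}
Then the adversary condition holds. Moreover, every neighborhood of $A$ contains a block $S$ for which there is $\delta>0$ such that every fiber-preserving map $e\colon U_S\to TX$ with $\|e\|<\delta$ agrees with $f$ at some point.
\end{theorem}

\begin{proof}
The last assertion gives the adversary condition on taking $N_0=\{v:\|v\|<\delta\}$ and $e=F\circ\pi$. To prove it, choose a block $S\subset S_c$ around $A_0$ that lies in the given neighborhood and satisfies (S1) and (S2), with $c$ so small that \eqref{eq:HC} holds for $N=V^{-1}([0,c))$.

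First suppose that $\partial S=\varnothing$. Let $\bar\tau\in H^n(T_SX;\Or)$ be the image of $\tau$, which restricts to zero on $E_S$. If $h:=f-e$ had no zeros, the straight-line homotopy in $T_SX$ from $h$ to $G\circ\pi$ would give $\pi^*G^*\bar\tau=h^*\bar\tau=0$. This contradicts \eqref{eq:PH} and (S1), so any $\delta$ works.

Now suppose that $\partial S\neq\varnothing$. The groups and maps in \eqref{eq:HC} split as direct sums over the components of $S_c$. The inclusion $\operatorname{int}(S)\ct A\subset S\ct A$ is a homotopy equivalence by \eqref{eq:collar}, and in case (a) the system $\Or$ is isomorphic to $\Q$ over $S\ct A$. So in both cases there is $z\in H_{n-1}(\Sigma_{S\ct A};\Or)$ with
\begin{equation}\label{eq:z}
f_*z=G_*[\partial S]\quad\text{in }H_{n-1}(E_{S\ct A};\Or).
\end{equation}
Applying $p_*$ gives $\pi_*z=[\partial S]$.

As in the proof of \cite[Thm~4]{kvalheim-rel}, $\delta$ is obtained from compactness. A cycle representing $z$ lies in a compact set $K\subset\Sigma_{S\ct A}$. Choose $\delta>0$ with $\|f\|\geq\delta$ on $K$.

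Suppose that $\|e\|<\delta$ and that $h:=f-e$ has no zeros, so that $h\colon U_S\to E_S$. The homotopy $f-te$, $0\leq t\leq1$, does not vanish on $K$. Hence $h_*z=G_*[\partial S]$ by \eqref{eq:z}. With $\beta$ as in Lemma~\ref{lem:beta}, the class $h^*\beta$ has square zero. By (S2), it agrees on $U_{S\ct A}$ with $\pi^*a$ for some $a\in H^{n-1}(S;\Or)$. Since $z$ is carried by $U_{S\ct A}$,
\[
\pm\chi(A_0)=\langle\beta,G_*[\partial S]\rangle=\langle h^*\beta,z\rangle=\langle\pi^*a,z\rangle=\langle a,[\partial S]\rangle=0,
\]
where the last equality holds because $[\partial S]$ is zero in $S$. This contradicts $\chi(A_0)\neq0$.
\end{proof}

\begin{remark}\label{rem:recover}
Theorem~\ref{th:main}(a) and Example~\ref{ex:convex} contain \cite[Thm~4]{kvalheim-rel}, since $\chi(A)\neq0$ forces some component to have nonzero characteristic. The case $n=1$ is covered by the same proof if (S2) is imposed on all classes $b$, since $\beta^2=0$ is then not needed. The control spaces of Example~\ref{ex:convex} satisfy this form of (S2).
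\end{remark}

\section{Sharpness of the Hypotheses on the Set}\label{sec:sets}

Every counterexample below is built from a fiber-preserving map $h\colon U_{S_c}\to E$ such that
\begin{equation}\label{eq:hereditary}
G_*H_\bullet(Z;\Lambda)\subset h_*H_\bullet(U_Z;\Lambda)\quad\text{in }H_\bullet(E_Z;\Lambda)
\end{equation}
for all open $Z\subset\operatorname{int}(S_c)\ct A$. Given such an $h$, take a smooth function $\psi$ supported in $\operatorname{int}(S_c)$ and equal to $1$ near $A$, and extend $f:=(\psi\circ\pi)h$ by zero. This control system satisfies the homology condition with coefficients $\Lambda$. It has no zeros over a neighborhood of $A$, so the adversary condition fails for $F=0$.

The first lemma is classical and goes back to Hopf.

\begin{lemma}\label{lem:hopf}
Let $S$ be a block and $C$ a union of components of $\partial S$. If $C\neq\partial S$ or $\chi(S)=0$, there is a nowhere-zero vector field $F$ on $S$ that is homotopic to $G$ through nowhere-zero vector fields over $C\times(0,c]$.
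\end{lemma}

\begin{proof}
The fiber of $E$ is $(n-2)$-connected. So the only obstruction \cite[Part~III]{steenrod} to extending $G|_C$ to a section of $E_S$ lies in
\[
H^n(S,C;\Or_\Z)\cong H_0(S,\partial S\ct C;\Z).
\]
If $C\neq\partial S$, this group is zero. If $C=\partial S$, it is $\Z$ and the obstruction is $\pm\chi(S)$. Thus an extension $F$ exists. Over $C\times(0,c]$, the bundle $E$ is isomorphic to $E_C\times(0,c]$, so two sections that agree over $C$ are homotopic.
\end{proof}

\begin{lemma}\label{lem:nonorientable}
Let $M$ be a nonorientable component of the boundary of a block, and let $F$ be a nowhere-zero vector field on $W:=M\times(0,c)$. For every subset $Z\subset W$ and every $j\leq n-1$,
\[
F_*=G_*\colon H_j(Z;\Z)\to H_j(E_Z;\Z).
\]
\end{lemma}

\begin{proof}
For a space $P$ mapping to $W$, let $E_P$ be the pullback of $E$. It has a section, so its Gysin sequence splits into natural short exact sequences
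\[
0\to H_{j+1-n}(P;\Or_\Z)\to H_j(E_P;\Z)\xrightarrow{\,p_*\,}H_j(P;\Z)\to0.
\]
Since $p_*(F_*-G_*)=0$, the difference $F_*-G_*$ vanishes for $j<n-1$. For $j=n-1$ it defines a homomorphism
\[
d_P\colon H_{n-1}(P;\Z)\to H_0(P;\Or_\Z),
\]
natural in $P$. Each class in $H_{n-1}(Z;\Z)$ is a sum of classes carried by continuous images $K\subset Z$ of finite connected complexes. It suffices to show that $d_K=0$ for such $K$. By the Hahn-Mazurkiewicz theorem, $K$ is a Peano continuum, so it is path-connected and locally path-connected.

Suppose that $\Or_\Z$ is nontrivial on $K$. Then $H_0(K;\Or_\Z)\to H_0(W;\Or_\Z)\cong\Z/2$ is an isomorphism. Since $H_{n-1}(W;\Z)\cong H_{n-1}(M;\Z)=0$, naturality gives $d_K=0$.

Otherwise $K$ has two disjoint homeomorphic lifts $K_1,K_2$ to the connected orientation cover $\tilde W=\tilde M\times(0,c)$. The second coordinate has the same minimum and the same maximum on both lifts. Form a path that rises vertically from the lower end of $\tilde W$ to a lowest point of $K_2$, continues inside $K_2$ to a highest point, and then rises vertically to the upper end. This proper path misses $K_1$. It joins the two ends, so its intersection number with the generator $[\tilde M]$ of $H_{n-1}(\tilde W;\Z)\cong\Z$ is $\pm1$.

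It follows that $H_{n-1}(K_1;\Z)\to H_{n-1}(\tilde W;\Z)$ is zero. On the other hand, $H_0(K_1;\Or_\Z)\to H_0(\tilde W;\Or_\Z)\cong\Z$ is an isomorphism. Naturality gives $d_{K_1}=0$, and hence $d_K=0$.
\end{proof}

\begin{theorem}\label{th:sets}
Assume that $\pi$ has a section near $A$ and satisfies the square condition at each component of $A$ with nonzero characteristic, as is the case for a vector bundle.
\begin{enumerate}
\item[(a)] The integral homology condition (for open neighborhoods) implies the adversary condition for every control system on $U$ if and only if some component $A_0$ of $A$ has orientable link and $\chi(A_0)\neq0$.
\item[(b)] The twisted homology condition implies the adversary condition for every control system on $U$ if and only if some component $A_0$ of $A$ has $\chi(A_0)\neq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} gives sufficiency in both parts. For necessity, choose $c$ so that $\pi$ has a section over $S_c$. If $F$ is a nowhere-zero vector field on $S_c$ and $h:=F\circ\pi$, the section shows that $h_*H_\bullet(U_Z;\Lambda)=F_*H_\bullet(Z;\Lambda)$. It is therefore enough to find $F$ with $F_*=G_*$ on $H_\bullet(Z;\Lambda)$ for every open $Z\subset\operatorname{int}(S_c)\ct A$.

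For (b), suppose that all components of $A$ have characteristic zero. Apply Lemma~\ref{lem:hopf} with $C=\partial S$ to each component $S$ of $S_c$. The resulting $F$ is homotopic to $G$ over $S_c\ct A$, as required.

For (a), suppose that each component $S$ of $S_c$ either has $\chi(S)=0$ or has a nonorientable boundary component $M$. Apply Lemma~\ref{lem:hopf} with $C=\partial S$ in the first case and $C=\partial S\ct M$ otherwise. On each component of $\operatorname{int}(S_c)\ct A$, either $F$ is homotopic to $G$ or Lemma~\ref{lem:nonorientable} applies. Hence $F_*=G_*$ on $H_j(Z;\Z)$ for all $j\leq n-1$ and all subsets $Z$. If $Z$ is open, then by \eqref{eq:collar} it is an $n$-manifold without compact components. Its homology therefore vanishes in degrees $j\geq n$ \cite[Prop.~3.29]{hatcher}.
\end{proof}

\section{Sharpness of the Hypothesis on the Control Space}\label{sec:fibers}

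Two more lemmas are needed. The first turns a class of square zero into a map to a sphere. It is a known consequence of Serre's work \cite{serre53}. Let $\mu$ be a generator of $H^{n-1}(\sph^{n-1};\Z)$.

\begin{lemma}\label{lem:serre}
If $K$ has finite homotopy type and $b\in H^{n-1}(K;\Q)$ satisfies $b^2=0$, there is $g\colon K\to\sph^{n-1}$ such that $g^*\mu=\lambda b$ in rational cohomology for some $\lambda\in\Q\ct\{0\}$.
\end{lemma}

\begin{proof}
One may assume that $K$ is a finite complex. The rationalized sphere $\sph^{n-1}_\Q$ is the mapping telescope of self-maps of $\sph^{n-1}$ of degrees $2,3,4,\ldots$. It is a $K(\Q,n-1)$ if $n-1$ is odd, and the homotopy fiber of the squaring map $K(\Q,n-1)\to K(\Q,2n-2)$ if $n-1$ is even \cite[\S\S9, 15]{fht}. In either case, some map $K\to\sph^{n-1}_\Q$ pulls a generator of $H^{n-1}(\sph^{n-1}_\Q;\Q)$ back to $b$. By compactness, its image lies in a finite subtelescope. That subtelescope deformation retracts onto a sphere, on which the generator is a nonzero multiple of $\mu$.
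\end{proof}

The second lemma reduces \eqref{eq:hereditary}, in all degrees and for all subsets, to the computation of one number. Its proof uses the standard intersection product over a manifold, familiar from string topology \cite{cj02}.

\begin{lemma}\label{lem:propagate}
Let $A$ be connected, and let $S$ be a parallelizable block with nonempty connected boundary $M$. Let $\pi$ be a fiber bundle with a section $s$ over $S$, and let $\Lambda\in\{\Z,\Q\}$. Suppose that $g\colon U_S\to\sph^{n-1}$ and $v\in H_{n-1}(U_M;\Lambda)$ satisfy
\[
\pi_*v=0\ \text{ in }H_{n-1}(M;\Lambda),\qquad\chi(A)\in\Lambda\cdot\langle g^*\mu,v\rangle.
\]
Identify $E_S$ with $S\times(\R^n\ct\{0\})$ by a parallelization. Then $h:=(\pi,g)$ satisfies \eqref{eq:hereditary} for every subset $Z\subset S\ct A$.
\end{lemma}

\begin{proof}
All coefficients are in $\Lambda$. The parallelization orients $S$ and $M$, and the projections to $M$ and $\R^n\ct\{0\}$ identify $H_{n-1}(E_M)$ with $\Lambda\oplus\Lambda$. Under this identification,
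\[
G_*[M]=(1,\pm\chi(A)),\qquad h_*s_*[M]=(1,0),\qquad h_*v=(0,\langle g^*\mu,v\rangle).
\]
The first equation is the Poincar\'e-Hopf theorem, and the second holds because $g\circ s$ is defined on all of $S$. Adding a multiple of $v$ to $s_*[M]$ therefore gives $w\in H_{n-1}(U_M)$ with
\begin{equation}\label{eq:w}
h_*w=G_*[M].
\end{equation}

Put $W:=S\ct A\approx M\times(0,c]$, let $r\colon W\to M$ be the projection, and fix $Z\subset W$. For $\varepsilon>0$ less than the injectivity radius of $M$, set
\[
D:=\{(x,x')\in Z\times W:\operatorname{dist}_M(r(x),r(x'))<\varepsilon\}.
\]
Moving $x'$ to $x$, geodesically in $M$ and linearly in $(0,c]$, deformation retracts $D$ onto the diagonal copy of $Z$.

Given a fiber bundle $\varpi\colon P\to W$, let $\hat P\subset Z\times P$ be the preimage of $D$. It is an open subset and a fiber bundle over $D$. Hence the inclusion $P_Z\to\hat P$, $\xi\mapsto(\varpi(\xi),\xi)$, is a weak homotopy equivalence. Define $\phi\colon Z\times P\to M\times M$ by $\phi(x,\xi)=(r(x),r(\varpi(\xi)))$. The preimage $\Gamma$ of the diagonal $\Delta$ is closed and lies in $\hat P$. Let $\theta\in H^{n-1}(M\times M,(M\times M)\ct\Delta)$ be the Thom class of the diagonal. Write $z\otimes\omega\mapsto z\odot\omega$ for the composite
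\begin{align*}
H_j(Z)\otimes H_{n-1}(P)&\xrightarrow{\ \times\ }H_{j+n-1}\big(Z\times P,(Z\times P)\ct\Gamma\big)\\
&\ \cong\ H_{j+n-1}(\hat P,\hat P\ct\Gamma)\xrightarrow{\ \phi^*\theta\,\frown\ }H_j(\hat P)\cong H_j(P_Z),
\end{align*}
in which the first isomorphism is excision. Every step is natural for fiber-preserving maps of bundles over $W$.

Take $P=W$. The last isomorphism is then induced by the projection $\mathrm{pr}\colon Z\times W\to Z$. The image $\bar\theta\in H^{n-1}(M\times M)$ of $\theta$ has slant product $\bar\theta/[M]=1$ \cite[\S11]{ms}. The relation between cap and slant products \cite[\S6.1]{spanier} thus gives
\[
z\odot[M]=\mathrm{pr}_*\big(\phi^*\bar\theta\frown(z\times[M])\big)=\pm\,r^*(\bar\theta/[M])\frown z=\pm z.
\]
Finally, apply naturality to $h\colon U_W\to E_W$ and $G\colon W\to E_W$. By \eqref{eq:w}, every $z\in H_j(Z)$ satisfies
\[
h_*(z\odot w)=z\odot h_*w=z\odot G_*[M]=G_*(z\odot[M])=\pm G_*z,
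\]
which proves \eqref{eq:hereditary}.
\end{proof}

\begin{theorem}\label{th:fibers}
Let $n\geq2$ and $1\leq k\leq n$, and let $Y$ be a nonempty space of finite homotopy type. The following are equivalent.
\begin{enumerate}
\item[(a)] $Y$ is $(n,k)$-admissible.
\item[(b)] The integral homology condition implies the adversary condition whenever $X$ is an orientable $n$-manifold, $\pi$ is a fiber bundle with fiber $Y$, $\dim A\leq k$, and $\chi(A)\neq0$.
\item[(c)] Statement (b) holds in the special case that $X=\R^n$, $U=\R^n\times Y$, and $A$ is a connected real algebraic set.
\end{enumerate}
The implication from (a) to (b) needs no finiteness assumption on $Y$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:admissible} and Theorem~\ref{th:main} show that (a) implies (b), and (c) is a special case of (b). Assume that (a) fails. A counterexample to (c) will be constructed.

The set $A\subset\R^n$ will be a point or a connected finite union of round spheres. Each point or round sphere is the zero set of a proper nonnegative polynomial. The product $\Phi$ of these polynomials is proper, has zero set $A$, and has finitely many critical values. So $A$ is asymptotically stable for $G=-\nabla\Phi$, as required in \S\ref{sec:prelim}.

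\emph{Case 1: $k\geq n-1$ and $Y$ is not path-connected.}
Since $Y$ has finite homotopy type, it is a disjoint union of nonempty open sets $Y_1,Y_2$. Let $A$ be the union of two externally tangent $(n-1)$-spheres. Then $\chi(A)=2\chi(\sph^{n-1})-1\neq0$. For a block $S$, the set $S\ct A$ meets all three components of $\R^n\ct A$. So $\partial S$ has two distinct components $M_1,M_2$ by \eqref{eq:collar}.

Let $F_i$ be given by Lemma~\ref{lem:hopf} with $C=\partial S\ct M_i$, and put $h(x,y):=F_i(x)$ for $y\in Y_i$. Over each component of $S\ct A$, the field $G$ is homotopic through nowhere-zero fields to $F_1$ or $F_2$. Each $F_i$ is the composite of $h$ with a constant section. Thus \eqref{eq:hereditary} holds for all $Z\subset S\ct A$.

\emph{Case 2: all other failures of (a).}
There are then an integer $q$ with $\max(1,n-1-k)\leq q\leq n-1$ and a nonzero class $y\in H^q(Y;\Q)$, with $y^2=0$ if $q=n-1$. Put $j:=n-1-q$, so that $0\leq j\leq\min(k,n-2)$. Let $L$ be the unit sphere of $\R^{j+1}\times\{0\}\subset\R^n$ if $j\geq1$, and the point $\mathbf e_1=(1,0,\ldots,0)$ if $j=0$.

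If $\ell$ generates $H^j(L;\Z)$, then $\ell\times y\in H^{n-1}(L\times Y;\Q)$ has square zero. Lemma~\ref{lem:serre} gives $g_0\colon L\times Y\to\sph^{n-1}$ with $g_0^*\mu$ a nonzero rational multiple of $\ell\times y$. Choose $\eta\in H_q(Y;\Z)$ so that the integer
\[
m:=\langle g_0^*\mu,[L]\times\eta\rangle
\]
is positive.

If $n=2$, then $q=1$ and $j=0$. There is a surjection $H_1(Y;\Z)\to\Z$, and it is induced by a map $Y\to\sph^1$. Taking this map as $g_0$, one can arrange that $m=1$. In this case let $A:=L$.

If $n\geq3$, put $\nu:=\chi(L)+m$. Let $A$ be the union of $L$ and the $\nu$ unit circles in the $(x_1,x_2)$-plane centered at $2\mathbf e_1,4\mathbf e_1,\ldots,2\nu\mathbf e_1$. Each circle meets the union of $L$ and the preceding circles in exactly one point. Hence $\chi(A)=\chi(L)-\nu=-m$.

For every $n$, then, $A$ is connected, $\dim A\leq\min(k,n-2)$, and $\chi(A)$ is a nonzero multiple of $m$. Let $S$ be a small block. By duality and \eqref{eq:dim},
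\begin{equation}\label{eq:connected}
H_1(S,\partial S;\Q)\cong H^{n-1}(S;\Q)=0,
\end{equation}
so the nonempty boundary $M:=\partial S$ is connected.

There is a retraction $\rho\colon S\to L$. For $j=0$ it is constant. For $j\geq1$ it is the normalized orthogonal projection to $\R^{j+1}$, which is defined because that projection does not vanish on $A$ and $S$ is small. The map $H_j(M;\Z)\to H_j(S;\Z)$ is surjective. This is clear for $j=0$, and for $j\geq1$ it follows from the Mayer-Vietoris sequence of $\R^n=S\cup\overline{\R^n\ct S}$. So there is $\zeta\in H_j(M;\Z)$ with $\rho_*\zeta=[L]$.

Set $g:=g_0\circ(\rho\times\mathrm{id}_Y)$ and $v:=\zeta\times\eta$. Then $\langle g^*\mu,v\rangle=m$, and $\pi_*v=0$ because $q\geq1$. Lemma~\ref{lem:propagate} with $\Lambda=\Z$ supplies the counterexample.
\end{proof}

\begin{remark}
The systems just constructed have no zeros over a neighborhood of $A$, so even constant adversaries show that the adversary condition fails. If $Y$ is a smooth manifold, they can be taken smooth, since \eqref{eq:hereditary} is unchanged when $h$ is replaced by a fiberwise homotopic smooth map into $E$.
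\end{remark}

Theorem~\ref{th:fibers} concerns all bundles with a given fiber. The last result treats one bundle and one set at a time. Its hypothesis on blocks holds if $X$ is parallelizable and $\dim A\leq n-2$, by the computation \eqref{eq:connected}.

\begin{theorem}\label{th:individual}
Let $A$ be connected with $\chi(A)\neq0$, and assume that its blocks are parallelizable with nonempty connected boundary. Let $\pi$ be a fiber bundle that has a section near $A$ and a fiber of finite homotopy type. Then the rational homology condition implies the adversary condition for every control system on $U$ if and only if $\pi$ satisfies the square condition at $A$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{th:main}(a). Suppose that the square condition fails. Since (S1) is vacuous here, (S2) fails for some block $S$ over which $\pi$ has a section $s$. Put $M:=\partial S$ and identify $\Or$ with $\Q$ over $S$.

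There is $b\in H^{n-1}(U_S;\Q)$ with $b^2=0$ whose restriction to $U_{S\ct A}$ is nonzero. By \eqref{eq:collar}, its restriction to $U_M$ is also nonzero. Choose $w\in H_{n-1}(U_M;\Q)$ with $\langle b,w\rangle\neq0$, and put $v:=w-s_*\pi_*w$. Then $\pi_*v=0$. The class $\pi_*w$ is a multiple of $[M]$, so $s_*\pi_*w$ is zero in $U_S$. Hence $\langle b,v\rangle\neq0$.

The space $U_S$ has finite homotopy type, by induction over the simplices of a triangulation of $S$. Lemma~\ref{lem:serre} therefore gives $g\colon U_S\to\sph^{n-1}$ with $\langle g^*\mu,v\rangle\neq0$. Lemma~\ref{lem:propagate} with $\Lambda=\Q$ now yields a control system that satisfies the rational homology condition and violates the adversary condition.
\end{proof}

\end{document}
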